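# Repeated Weight Averaging Tunes Its Own Step Size and Trains a Multi-Head Ensemble in Networks with a Scalar Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Training copies of a network on different domains and periodically averaging their weights, as in DART, often generalizes better than training on the mixed data. At small learning rates, standard convergence theory predicts that the two methods optimize the same loss. We show that this prediction fails for a smooth trainable backbone of any depth followed by a learnable scalar gain $\gamma$ and a linear head. We assume that the loss is strongly convex and confining in the head, that gradients are noisy, that the domains disagree about the best head, and that the gain initially exceeds the norm of the head.

Each branch takes $H$ steps of plain SGD per round, where $H$ is a large constant and the learning rate $\eta$ is sufficiently small. After $O(\eta^{-2}\log(1/\eta))$ steps, and for exponentially long while the assumptions hold, the effective step size $\eta\gamma^2$ of the head is of order $H^{-1/2}$, however small $\eta$ is. Its leading constant lies in the range given by the classical tuning rule for SGD. In this state, the backbone is stationary for the *multi-head* loss, in which each domain has its own head, and the averaged network is the ensemble of those heads. Both statements hold up to mean squared error $O(H^{-1/2})$. In a Domain Generalization example, this lowers the test error from nearly one to zero.

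## 1. Introduction

A network that is deployed outside its training distribution should not depend on features that merely reveal where an example came from. Training on several domains or augmentations is the usual remedy, and there are several ways to use them. One can mix all the data, train a specialist on each source and ensemble the outputs, or average the weights of the specialists.

Jain et al. [1] found that ensembles of specialists beat Mixed Training (MT). To obtain this benefit in a single network, they proposed Diversify-Aggregate-Repeat Training (DART), in which the specialists are repeatedly averaged and restarted. DART improves on MT over a wide range of averaging periods. Their analysis compares the times at which patches are learned in the one-layer model of Shen et al. [2], assuming that the branches learn independent noise. It leaves open what DART optimizes, and whether it actually produces an ensemble.

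The general theory of periodic averaging suggests that it does not. Suppose that each branch takes $H$ steps per round and that the learning rate $\eta$ tends to zero. The branches then barely separate, and for a uniformly smooth loss DART finds stationary points of the mixed loss [8, 9].

In this work, we show that one learnable gain in front of the head changes the answer. Each aggregation raises the gain in proportion to the disagreement between the branches, and each noisy SGD step lowers it. The two effects balance only when the head is fast enough to specialize fully within a round. The weights of the branches are then very close, although their predictions are far apart. Under the assumptions of Section 5, our contributions are the following:

- We prove that DART drives the effective step size of the head into the range of values of $\zeta/(\sigma\sqrt H)$ over nearly stationary backbones, up to lower-order terms. Here $\zeta$ is the spread of the optimal heads and $\sigma$ is the gradient noise. Neither depends on $\eta$.
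- We prove that the backbone is then approximately stationary for the multi-head loss, and that the aggregated network is approximately the ensemble of the optimal heads. The result covers stochastic gradients, a positive learning rate and a nonconvex backbone.
- We give an example in which the minimizer of the mixed loss relies on a spurious feature, while DART removes that feature from the backbone, even when started at that minimizer.

## 2. Background: Balance between Layers

Suppose that a loss depends on a scalar $\gamma$ and a vector $a$ only through $\gamma a$. Gradient flow then conserves the *imbalance*
$$D=\gamma^2-|a|^2,$$
a special case of the balancedness law of Du et al. [16]. Finite steps break this law [17], and SGD noise tends to balance the layers [18].

The imbalance can be changed without changing the function computed by the network, but it affects training. When $D$ is large, a step of size $\eta$ moves the product $\gamma a$ like a step of size $\eta D$. We study how averaging changes $D$.

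## 3. Related Works

### 3.1 Generalization through weight averaging

Averaging along one trajectory [3] or across fine-tuned models [4] improves accuracy in practice. For branches that share one data distribution, Gu et al. [5] show that periodic averaging strengthens a slow drift along the manifold of minimizers. Our effect also takes about $\eta^{-2}$ steps, but it requires diverse branches and can lead away from the minimizers of the mixed loss. Bao et al. [6] prove a benefit of local steps in a specific feature learning model.

### 3.2 Convergence of periodically averaged SGD

DART has the same update as Federated Averaging [7]. The standard nonconvex guarantees [8, 9] assume a smoothness constant that does not depend on $\eta$. For quadratic losses, Charles and Konečný [10] identify the surrogate loss that is minimized, and it tends to the mixed loss as $\eta H\to0$. In our setting, the departure from the mixed loss survives this limit.

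### 3.3 Averaging weights of factorized models

The closest work is by Saunshi et al. [11]. They study Reptile on a two-layer linear network with two opposite tasks, each solved exactly by gradient flow, and show that the first layer grows without bound. The observation that interpolating between points of a conserved hyperbola inflates a layer appears there.

Collins et al. [12] prove that Federated Averaging learns a shared representation in multi-task linear regression. Ma and Obuchi [14] find the limit of averaged heads when features are free variables and local optimization is exact. Other methods optimize a multi-head loss by design, keeping the heads private [13]. We treat nonlinear backbones, average every parameter, and show that specialization emerges from arbitrarily small SGD steps.

### 3.4 Step sizes and sharpness

The tuning rule that appears in our theorem is classical [19], and parameter-free optimizers estimate it explicitly [20]. Khandelwal et al. [15] observe that full-batch Federated Averaging settles at a sharpness inversely proportional to $\eta$. We prove this scaling for the curvature of the head in a different regime, where gradient noise stops the growth before training becomes unstable.

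## 4. Method under Study: DART

We consider networks of the form
$$f_\theta(x)=\gamma\,A\,z_w(x),$$
where $z_w$ is a backbone, $A$ is a linear head and $\gamma$ is a scalar gain. A final ScaleNorm layer [21] followed by a linear layer has this form. We flatten $A$ into a vector $a$, write $\theta=(\gamma,a,w)$, and call $b=\gamma a$ the *effective head*.

A sample $\xi$, which may be a minibatch, has loss $\ell(b,w;\xi)$. This may include penalties on $b$ and $w$. With $g=\nabla_b\ell$, an SGD step on $\theta$ is
$$\gamma\leftarrow\gamma-\eta\langle a,g\rangle,\qquad a\leftarrow a-\eta\gamma g,\qquad w\leftarrow w-\eta\nabla_w\ell, \tag{1}$$
with the three updates made simultaneously.

The domains $\mathcal D_1,\dots,\mathcal D_M$ may be populations or finite augmented datasets. We write $\operatorname{avg}_k$ for the mean over domains, and $\operatorname{Var}_k x^k=\operatorname{avg}_k|x^k-\operatorname{avg}_jx^j|^2$.

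**Algorithm 1 (DART).** For rounds $r=0,1,2,\dots$:

1. **Diversify:** Branch $k$ starts from $\theta_r$ and takes $H$ steps (1) on independent samples from $\mathcal D_k$, ending at $\theta_r^k$.
2. **Aggregate:** Set $\theta_{r+1}=\operatorname{avg}_k\theta_r^k$.
3. **Repeat:** Restart every branch from $\theta_{r+1}$.

The case $H=1$ is Mixed Training. Any common warm-up is absorbed into $\theta_0$. The learning rate is constant, and there is no momentum and no weight decay on the factors $\gamma$ and $a$.

## 5. Theoretical Results

**Preliminaries and Setup:** Let $\ell_k=\mathbb E_{\xi\sim\mathcal D_k}\ell$, and let $\bar\ell=\operatorname{avg}_k\ell_k$ be the mixed loss. Fix a closed set $\mathcal W$ of backbone weights, possibly the whole space, and put
$$\Omega=\{(b,w):|b|\le2\rho,\ \operatorname{dist}(w,\mathcal W)\le1\}.$$
We assume the following on $\Omega$, for all $k$ and $\xi$, with positive constants $\rho,L,\mu,\nu,\sigma_0$.

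- **A1 (Smoothness).** The loss $\ell(\cdot\,;\xi)$ is $C^2$, and its value, gradient and Hessian have norm at most $L$.
- **A2 (Convex, confined head).** We have $\nabla_b^2\ell_k\succeq\mu I$, and $\langle b,g\rangle\ge\nu$ whenever $|b|\ge\rho/2$.
- **A3 (Noise).** We have $\mathbb E_{\xi\sim\mathcal D_k}|g|^2\ge\sigma_0^2$.

**The multi-head loss:** By A2, $\ell_k(\cdot,w)$ has a unique minimizer $b_k^*(w)$ on the ball $|b|\le 2\rho$, and its norm is less than $\rho/2$. Define
$$P(w)=\operatorname{avg}_k\ell_k(b_k^*(w),w),\qquad b^{\rm ens}(w)=\operatorname{avg}_kb_k^*(w),$$
$$\zeta(w)^2=\operatorname{Var}_kb_k^*(w),\qquad \sigma(w)^2=\operatorname{avg}_k\mathbb E_{\xi\sim\mathcal D_k}|g(b_k^*(w),w;\xi)|^2 .$$
Thus $P$ is the loss of a backbone when every domain has its own head. The network with head $b^{\rm ens}(w)$ outputs the mean of the outputs of these specialists. Our last assumption is that the specialists differ.

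- **A4 (Diversity).** We have $\zeta(w)\ge\zeta_0>0$ on $\mathcal W$.

**Notation:** Let $T$ be the first round with $w_r\notin\mathcal W$, so that $T=\infty$ if $\mathcal W$ is the whole space. A *window* is a set of rounds $\{jN,\dots,(j+1)N-1\}$, where $N=\lceil\eta^{-3/2}\rceil$. Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of $\zeta/\sigma$ on the nearly stationary set
$$\mathcal S=\{w\in\mathcal W:|\nabla P(w)|\le H^{-1/8}\}.$$
On $\mathcal W$, the ratio $\zeta/\sigma$ always lies in $[\zeta_0/L,\rho/\sigma_0]$.

**Statements:** We first record the effect of one round on the imbalance. All proofs are in the Supplementary.

**Proposition 1.** *Index the steps of branch $k$ by $t$, and let $(\gamma^k,a^k)$ be its final values. One round changes $D$ by*
$$D^+-D=\operatorname{Var}_ka^k-\operatorname{Var}_k\gamma^k-\eta^2\operatorname{avg}_k\sum_{t<H}\Big((\gamma_t^k)^2|g_t^k|^2-\langle a_t^k,g_t^k\rangle^2\Big). \tag{2}$$
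*Assume A1, and fix $H$ and a starting point with $\gamma>0$, $|b|\le\rho$ and $w\in\mathcal W$. At this point put $\chi^2=\operatorname{Var}_k\nabla_b\ell_k$ and $\tau^2=\operatorname{avg}_k\mathbb E|g-\nabla_b\ell_k|^2$. As $\eta\to0$,*
$$\mathbb E(D^+-D)=\eta^2H\gamma^2\Big((H-1)\chi^2-\frac{\tau^2}{M}-|\nabla_b\bar\ell|^2+O(H/\gamma^4)\Big)+o(\eta^2). \tag{3}$$

The main result describes where this drift leads.

**Theorem 1.** *Assume A1–A4, and let $w_0\in\mathcal W$, $|b_0|\le\rho$ and $\gamma_0>|a_0|$. There are $C$ and $H_0$, depending only on the constants in A1–A4 and on $D_0=\gamma_0^2-|a_0|^2$, with the following property. Let $H\ge H_0$, and let $\eta$ be sufficiently small in terms of $H$ and the same constants. With probability at least $1-e^{-1/\eta}$, every window*
$$I\subset\Big[\frac{C\log(1/\eta)}{\eta^2H},\ \min(T,e^{1/\eta})\Big)$$
*satisfies the three statements below.*

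*(a) **Step size.** For every $r\in I$,*
$$\frac{\kappa_--CH^{-1/4}}{\sqrt H}\le\eta\gamma_r^2\le\frac{\kappa_++CH^{-1/4}}{\sqrt H}.$$

*(b) **Multi-head training and ensembling.***
$$\frac1N\sum_{r\in I}\Big(|\nabla P(w_r)|^2+\operatorname{avg}_k|b_r^k-b_k^*(w_r)|^2+|b_r-b^{\rm ens}(w_r)|^2\Big)\le\frac C{\sqrt H}.$$

*(c) **Low loss barrier.** For every $r\in I$ and every domain, the loss at a convex combination of $\theta_r^1,\dots,\theta_r^M$ exceeds the same combination of their losses by at most $C\eta H$.*

## 6. Analysis of the Theoretical Results

### 6.1 Scope of the Assumptions

Take a smooth backbone of any depth with one constant feature, and bounded inputs and labels. Use the cross-entropy or squared loss with a penalty $\frac\mu2|b|^2$.

Then A1 holds for every compact $\mathcal W$. It holds on the whole space if the weights enter through a bounded map such as $\tanh$. A2 holds for large $\rho$, because convexity shows that $\langle b,g\rangle$ is at least $\mu|b|^2$ minus the loss of the zero output. A3 holds if the labels in each domain are noisy.

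A4 fails only where all domains nearly share an optimal head, that is, where the representation is nearly invariant in the sense of [22]. It holds for every $w$ if two domains have the same input distribution and different mean labels. In that case their gradients along the constant feature differ by a fixed vector, which keeps their minimizers apart.

### 6.2 A Self-Tuned Step Size

For $H$ steps of convex SGD with step size $s$, initial distance $\zeta$ and gradient size $\sigma$, the classical error bound is $\zeta^2/(2sH)+s\sigma^2/2$ [19]. It is minimized at $s=\zeta/(\sigma\sqrt H)$.

DART finds this value without being given $\zeta$ or $\sigma$. Once the branches specialize, the aggregation and SGD terms of (2) are proportional to $\zeta^2$ and $Hs^2\sigma^2$, and they cancel at exactly this $s$. If $\zeta/\sigma$ is constant on $\mathcal S$, as it is for a frozen backbone, part (a) reads
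$$\eta\gamma_r^2=\big(1+O(H^{-1/4})\big)\frac{\zeta}{\sigma\sqrt H}.$$

The Hessian with respect to $a$ is $\gamma^2\nabla_b^2\ell_k$, which therefore has order $1/(\eta\sqrt H)$. Lowering the learning rate raises the curvature in proportion. This is why guarantees based on a fixed smoothness constant do not apply.

### 6.3 Impact of Repeated Aggregation

For $H=1$, a round is a single SGD step on the averaged gradient, so $D$ cannot increase while $|a|\le\gamma$. At a stationary point of the mixed loss, the leading term of (3) is positive exactly when $(H-1)M\chi^2>\tau^2$. Longer rounds, more branches and more diversity all favour growth of the gain.

A single round changes $D$ by a relative amount $O(\eta^2H^2)$. At small learning rates, the specialization in Theorem 1 therefore comes from repetition.

### 6.4 Robustness to Spurious Features

Consider the squared loss with a constant feature, and a penalty that vanishes at the optimal heads. Adding an offset $c_k$ to the labels of domain $k$ leaves $P$ unchanged, since the head of that domain absorbs it. The ensemble changes only by the constant $\operatorname{avg}_kc_k$. The mixed loss, in contrast, rewards features that predict $c_k$, such as a background that identifies the domain.

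## 7. A Domain Generalization Example

Fix $0<\varepsilon\le1/100$. In domain $e\in\{\pm1\}$, the label $y\in\{\pm1\}$ has mean $e/2$, and the input is
$$x_1=ym,\qquad x_2=e+n .$$
Here $m=1$ with probability $\varepsilon$ and $m=\varepsilon$ otherwise, $n$ is uniform on $\{\pm\frac12\}$, and $y,m,n$ are independent. The robust feature $x_1$ always has the correct sign but is usually faint. The spurious feature $x_2$ reveals the domain.

We use the backbone $z_w(x)=(x_1+wx_2,\,1)$ and classify by the sign of $f_\theta$. The loss is $\frac12(f_\theta(x)-y)^2+\omega(|b|)+\omega(|w|)$, where $\omega(t)=(t-2)_+^3$.

**Proposition 2.** *(i) Every global minimizer of the mixed loss has error at least $1-\varepsilon$ on the test domain in which $x_2=-y+n$.*

*(ii) Start DART with $|w_0|\le10$, $|b_0|\le6$ and $\gamma_0>|a_0|$, for instance at such a minimizer. Then A1–A4 hold with $\mathcal W=[-10,10]$, and $T\ge e^{1/\eta}$ on the event of Theorem 1. In every window covered by that theorem, all but an $O(H^{-1/2})$ fraction of the networks $\theta_r$ have zero error on every test domain with $x_1=ym$ and $|x_2|\le\frac32$. The constants depend on $\varepsilon$ and $D_0$.*

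## 8. Conclusion

For networks with a scalar gain that satisfy A1–A4, DART with a large fixed period does not reduce to Mixed Training as the learning rate vanishes. It raises the gain until the branches specialize within a round, trains the backbone on the multi-head loss, and returns approximately the ensemble of the heads.

The theorem gives approximate stationarity of the backbone, not global optimality, and its burn-in is long. It does not cover per-channel gains, momentum or weight decay on the factors, so it does not apply literally to the experiments of [1]. It also does not explain the improvement reported there when all branches use the same augmentation.

## References

[1] S. Jain, S. Addepalli, P. K. Sahu, P. Dey, R. V. Babu. DART: Diversify-Aggregate-Repeat Training improves generalization of neural networks. CVPR, 2023.

[2] R. Shen, S. Bubeck, S. Gunasekar. Data augmentation as feature manipulation. ICML, 2022.

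[3] P. Izmailov et al. Averaging weights leads to wider optima and better generalization. UAI, 2018.

[4] M. Wortsman et al. Model soups. ICML, 2022.

[5] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.

[6] Y. Bao, M. Crawshaw, M. Liu. Provable benefits of local steps in heterogeneous federated learning for neural networks. ICML, 2024.

[7] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[8] H. Yu, S. Yang, S. Zhu. Parallel restarted SGD with faster convergence and less communication. AAAI, 2019.

[9] A. Koloskova et al. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[10] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[11] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

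[12] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. NeurIPS, 2022.

[13] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[14] C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.

[15] A. Khandelwal, M. Crawshaw, M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873, 2026.

[16] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.

[17] D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[18] L. Ziyin, H. Li, M. Ueda. Law of balance and stationary distribution of stochastic gradient descent. arXiv preprint, 2023.

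[19] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[20] M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend. ICML, 2023.

[21] T. Nguyen, J. Salazar. Transformers without tears. IWSLT, 2019.

[22] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

---

# Supplementary

## A. Proofs of the Theoretical Results

### A.1 Proof of Proposition 1

When we square the updates (1), the terms linear in $\eta$ cancel in $\gamma^2-|a|^2$. One step therefore changes $D$ by $-\eta^2(\gamma^2|g|^2-\langle a,g\rangle^2)$. Applying $|\operatorname{avg}_kx^k|^2=\operatorname{avg}_k|x^k|^2-\operatorname{Var}_kx^k$ to $\gamma^k$ and $a^k$ gives (2).

For (3), evaluate the sampled gradients at the start of the round and put
$$S_k=\frac1H\sum_{t<H}g(b,w;\xi_t^k).$$
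Then $a^k-a=-\eta H\gamma S_k+O(\eta^2)$ and $\gamma^k-\gamma=-\eta H\langle a,S_k\rangle+O(\eta^2)$. By independence,
$$\mathbb E\operatorname{Var}_kS_k=\chi^2+\Big(1-\frac1M\Big)\frac{\tau^2}H,\qquad \operatorname{avg}_k\mathbb E|g|^2=\chi^2+|\nabla_b\bar\ell|^2+\tau^2 . \tag{4}$$
Substitute these into (2). The terms containing an inner product with $a$ total $O(\eta^2H^2/\gamma^2)$, because $|a|\le\rho/\gamma$. ∎

### A.2 Conventions and concentration

From now on, $O(\cdot)$, $\asymp$ and $c>0$ hide constants that depend only on those in A1–A4, unless stated otherwise. We choose a large constant $D_*\ge1$, then a large $H_0$, and finally a small $\eta$. In particular, $\sqrt\eta H^2\le H^{-1/2}$ and $\eta HL\le1$.

Let $\mathbb E_r$ denote expectation given the history before round $r$. Let $[Q]$ denote the mean of a sequence $Q_r$ over the window under discussion.

We use concentration for six bounded sequences: $X_r$, $Y_r$, $Z_r$, $\operatorname{Var}_kS_k$, and two instances of $U_r$. Each is defined below under conditions that are known before round $r$, and is set to zero when those conditions fail. By Azuma's inequality, in any given window each of them satisfies
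$$\big|[Q_r-\mathbb E_rQ_r]\big|\le H^{-1/2} \tag{5}$$
except with probability $2e^{-cN/H}$. Here $c$ may also depend on $D_0$ and $D_*$.

Since $N\ge\eta^{-3/2}$, a union bound shows that (5) holds in all windows starting before $e^{1/\eta}$, with probability at least $1-e^{-1/\eta}$. All statements about window means are made on this event, for windows that lie before $\min(T,e^{1/\eta})$.

**Lemma 1.** *Suppose that throughout a window, $x_{r+1}=x_r-\eta HG_r$ with $G_r=O(1)$ and $\mathbb E_rG_r=\nabla\Psi(x_r)+O(H^{-1/4})$. Suppose also that $\Psi$, $\nabla\Psi$ and the Lipschitz constant of $\nabla\Psi$ are $O(1)$ on each segment from $x_r$ to $x_{r+1}$. Then $[|\nabla\Psi(x_r)|^2]=O(H^{-1/2})$.*

*Proof.* Let $U_r=\langle\nabla\Psi(x_r),G_r\rangle$. Summing the inequality $\Psi(x_{r+1})\le\Psi(x_r)-\eta HU_r+O(\eta^2H^2)$ gives
$$[U]\le O\big((N\eta H)^{-1}+\eta H\big)=O(H^{-1/2}).$$
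Also $\mathbb E_rU_r\ge\frac12|\nabla\Psi(x_r)|^2-O(H^{-1/2})$. Now apply (5). ∎

### A.3 One round at a large gain

Multiplying the updates of $\gamma$ and $a$ gives the exact formula
$$b_{t+1}=b_t-\eta\gamma_t^2g_t-\eta\langle a_t,g_t\rangle a_t+\eta^2\langle b_t,g_t\rangle g_t . \tag{6}$$
For a state with imbalance $D$, put
$$s=\eta D,\qquad u=Hs^2,\qquad v=1-(1-\mu s)^H .$$
Here $s$ is the effective step size, and $v$ measures the progress of a branch in one round.

Let $u_+=4\rho^2/\sigma_0^2$. Call a state *regular* if $\gamma>0$, $|b|\le\rho$, $w\in\mathcal W$, $D\ge D_*$ and $u\le4u_+$. At such a state $s=O(H^{-1/2})$, and
$$v\asymp\min(1,sH),\qquad u=O(v^2),\qquad s/v=O(H^{-1/2}),\qquad \eta H=O(v/\sqrt D). \tag{7}$$
The last bound holds because $(\eta H)^2D$ is at most $(sH)^2$, and also equals $s\eta H^2\le1$.

**Lemma 2.** *In a round that starts at a regular state, the following hold for every choice of samples.*

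*(i) All iterates satisfy $|b_t|\le\rho$, $|w_t-w|\le\eta HL$ and $b_{t+1}=b_t-sg_t+O(s/D)$.*

*(ii) A convex combination $\sum_k\lambda_k\theta^k$ has positive gain. Its effective head equals $\sum_k\lambda_kb^k+O(\eta^2H^2)$ and has norm at most $\rho$.*

*(iii) With $V=\operatorname{Var}_kb^k$ and $Y=\operatorname{avg}_k\frac1H\sum_t|g_t^k|^2$,*
$$u^+-u=2\eta^2H\big(V-uY+O(v^2/D)\big),\qquad D^+/D=1+O(\eta^2H^2).$$

*Proof.* (i) At the start, $\gamma^2=D+|b|^2/\gamma^2=D+O(1/D)$. We argue by induction on $t$.

While $|b_t|\le\rho$ and $\gamma_t\ge\sqrt D/2$, a step changes $w$ by at most $\eta L$ and changes the gain by $O(\eta/\sqrt D)$. Hence $\gamma_t-\gamma=O(\eta H/\sqrt D)$. This preserves the lower bound on $\gamma_t$, and gives $\gamma_t^2=D+O(1)$ and $|a_t|^2=O(1/D)$. The formula for $b_{t+1}$ now follows from (6).

If $|b_t|\ge\rho/2$, then A2 gives
$$|b_{t+1}|^2\le\rho^2-2s\nu+O(s/D+s^2)\le\rho^2-s\nu .$$
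If $|b_t|<\rho/2$, the same final bound holds because the step is $O(s)$. This closes the induction.

(ii) The effective head differs from $\sum_k\lambda_kb^k$ by the $\lambda$-weighted covariance of $\gamma^k$ and $a^k$. These vary by $O(\eta H/\sqrt D)$ and $O(\eta H\sqrt D)$ respectively, so the covariance is $O(\eta^2H^2)$. Since $\eta^2H^2\le s/D_*$, the margin $s\nu$ found in (i) absorbs it.

(iii) By (i), $|b^k-b|=O(\min(1,sH))=O(v)$, so $V=O(v^2)$. Moreover,
$$\sqrt D\,a^k=(\sqrt D/\gamma)\,b^k+O(\eta H/D).$$
Taking standard deviations over $k$ and using (7), we obtain $D\operatorname{Var}_ka^k=V+O(v^2/D)$.

Next, $D\operatorname{Var}_k\gamma^k=O(\eta^2H^2)=O(v^2/D)$. The last term of (2), multiplied by $D$, is $-uY+O(u/D)$. Therefore
$$D(D^+-D)=V-uY+O(v^2/D).$$
In particular, $D^+-D=O(v^2/D)=O(\eta^2H^2D)$. The formula for $u^+$ follows from $u^+-u=\eta^2H\big(2D(D^+-D)+(D^+-D)^2\big)$. ∎

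### A.4 One window at a large gain

Call a window *good* if its first state is regular with $D\ge2D_*$ and $u\le2u_+$. By Lemma 2, $D$ changes by a factor $1+O(\sqrt\eta H^2)$ within a good window, so all of its states before $T$ are regular.

In a good window, let $D,s,u,v$ denote the values at the first state, and put
$$\delta=D^{-1/2}+\sqrt\eta H^2 .$$
Let $u'$ be the value of $u$ at the start of the next window. Summing Lemma 2(iii) gives
$$u'-u=2\eta^2HN\big([V]-u[Y]+O(v^2\delta)\big). \tag{8}$$

We compare each branch with the gradient descent map $F_k^w(b)=b-s\nabla_b\ell_k(b,w)$. By A1 and A2, this map sends the ball $|b|\le\rho$ into itself, contracts by the factor $1-\mu s$, and fixes $b_k^*(w)$. We will often use the identity $\sum_{t<H}(1-\mu s)^t=v/(\mu s)$.

**Lemma 3.** *In round $r<T$ of a good window, for all $k$ and $t\le H$,*
$$\big(\mathbb E_r|b_t^k-(F_k^{w_r})^t(b_r)|^2\big)^{1/2}=O\big(v(H^{-1/4}+\delta)\big).$$

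*Proof.* By Lemma 2(i),
$$b_{t+1}=F_k^{w_r}(b_t)-s\Delta_t+O(s\delta),\qquad \Delta_t=g(b_t,w_r;\xi_t)-\nabla_b\ell_k(b_t,w_r).$$
The noise $\Delta_t$ is bounded and has conditional mean zero. If $d_t$ denotes the quantity to be bounded, then $d_0=0$ and, for a constant $K$,
$$d_{t+1}\le\sqrt{(1-\mu s)^2d_t^2+Ks^2}+Ks\delta .$$
Define $p_0=q_0=0$ and
$$p_{t+1}^2=(1-\mu s)^2p_t^2+Ks^2,\qquad q_{t+1}=(1-\mu s)q_t+Ks\delta .$$
The triangle inequality in $\mathbb R^2$ gives $d_t\le p_t+q_t$ by induction. Summing the geometric series gives $p_t^2=O(sv)$ and $q_t=O(v\delta)$. Finally, $\sqrt{sv}=O(vH^{-1/4})$ by (7). ∎

The next lemma shows that the branches disagree at every effective step size, from the smallest up to full specialization.

**Lemma 4.** *In a good window, $[V]\ge v^2\zeta_0^2/4$.*

*Proof.* Let $\Phi_k^w=(F_k^w)^H$, which is a $(1-v)$-contraction. Summing over the $H$ steps shows that $\Phi_k^w-\mathrm{id}$ is $(Lv/\mu)$-Lipschitz. It also shows that
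$$|\Phi_k^w(b)-\Phi_k^{w'}(b)|\le(Lv/\mu)|w-w'|\qquad\text{for } w\in\mathcal W,\ |w-w'|\le1 .$$
Hence $\operatorname{avg}_k\Phi_k^w$ has a unique fixed point $\beta(w)$, and $|\beta(w)-\beta(w')|\le(L/\mu)|w-w'|$.

At $\beta=\beta(w)$, contraction towards $b_k^*(w)$ gives $|\Phi_k^w(\beta)-\beta|\ge v|\beta-b_k^*(w)|$. The points $\Phi_k^w(\beta)$ have mean $\beta$, so
$$\operatorname{Var}_k\Phi_k^w(\beta)\ge v^2\operatorname{avg}_k|\beta-b_k^*(w)|^2\ge v^2\zeta_0^2 . \tag{9}$$

To transfer this bound to the actual iterates, put
$$e_r=|b_r-\beta(w_r)|,\qquad X_r=v^{-1}\big(\operatorname{avg}_k|b_r^k-\Phi_k^{w_r}(b_r)|^2\big)^{1/2}.$$
Both $b_r^k$ and $\Phi_k^{w_r}(b_r)$ lie within $O(v)$ of $b_r$, so $X_r=O(1)$. Lemma 3 and (5) give $[X]=O(H^{-1/4}+\delta)$.

The backbone moves by $O(\eta H)=O(v\delta)$ per round. Together with Lemma 2(ii), this gives
$$e_{r+1}\le(1-v)e_r+vX_r+O(v\delta).$$
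Since $Nv\ge c\eta^{-1/2}$, summing over the window yields
$$[e]\le\frac{2\rho}{Nv}+[X]+O(\delta)=O(H^{-1/4}+\delta).$$

Subtracting a common vector does not change a variance. Thus (9) and the Lipschitz bound on $\Phi_k^w-\mathrm{id}$ give
$$\sqrt{V_r}\ge v\big(\zeta_0-(L/\mu)e_r-X_r\big).$$
For large $D_*$ and $H_0$, it follows that $[\sqrt V]\ge v\zeta_0/2$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.5 Proof of Theorem 1

**Step 1: Reaching a large gain.** If $D_0\ge2D_*$, the first window is good. Otherwise, consider a window that starts with $\gamma>0$, $|b|\le\rho$ and $D_0\le D<2D_*$. In this step, constants may also depend on $D_0$ and $D_*$.

While $D\in[D_0/2,4D_*]$ and $|b|\le\rho$, we have $\gamma\asymp1$, and each step moves $\theta$ by $O(\eta)$. By (2), a round changes $D$ by $O(\eta^2H^2)$, so $D$ stays in this range throughout the window. By (6),
$$|b_{t+1}|^2=|b_t|^2-2\eta(\gamma_t^2+|a_t|^2)\langle b_t,g_t\rangle+O(\eta^2).$$
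As in Lemma 2, every step therefore ends with $|b|^2\le\rho^2-c\eta$. This margin absorbs the $O(\eta^2H^2)$ error of averaging, so $|b|\le\rho$ persists.

Apply Lemma 1 to $\theta_r$ and $\Psi(\theta)=\bar\ell(\gamma a,w)$, for which the bias of $G_r$ is $O(\eta H)$. Since $\nabla_a\Psi=\gamma\nabla_b\bar\ell$, we obtain $[|\nabla_b\bar\ell|^2]=O(H^{-1/2})$. By strong convexity,
$$\chi^2+|\nabla_b\bar\ell|^2=\operatorname{avg}_k|\nabla_b\ell_k|^2\ge\mu^2\zeta_0^2 .$$
Hence (4) and (5) give $[\operatorname{Var}_kS_k]\ge\mu^2\zeta_0^2/2$ for large $H_0$.

Expanding (2) as in Section A.1 gives
$$D^+-D=\eta^2H^2\big(\gamma^2\operatorname{Var}_kS_k-\operatorname{Var}_k\langle a,S_k\rangle+O(\eta H+1/H)\big).$$
Since $\operatorname{Var}_k\langle a,S_k\rangle\le|a|^2\operatorname{Var}_kS_k$, this is at least $\eta^2H^2\big(\tfrac{D_0}2\operatorname{Var}_kS_k-O(1/H)\big)$.

The window thus raises $D$ by at least $c\eta^2H^2N$. After $O(\eta^{-2}H^{-2})$ rounds, a window starts with $2D_*\le D\le4D_*$. For small $\eta$, that window is good.

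**Step 2: Growth and confinement.** Consider a good window. By (7),
$$u[Y]\le L^2u=O\big(v^2\max(u,1/H)\big).$$
Choose a constant $u_-\le\min(1,u_+)$ so small that this is at most $v^2\zeta_0^2/16$ whenever $u\le u_-$ and $H\ge H_0$. For large $D_*$, the error term in (8) is also at most $v^2\zeta_0^2/16$. Lemma 4 and $v^2\ge cu$ then give
$$u'\ge(1+c\eta^2HN)\,u\qquad\text{if }u\le u_- .$$

In the other direction, $V\le\rho^2$ always holds, while A3 and (5) give $[Y]\ge\sigma_0^2/2$. So (8) gives $u'\le u$ if $u\ge u_+$.

In all cases $u'/u=1+O(\sqrt\eta H^2)$. It follows that
$$\min(u,u_-/2)\le u'\le2u_+ .$$
For small $\eta$, the bound $u'\ge u_-/2$ implies that the new imbalance is at least $2D_*$. Hence a good window is followed by a good window, up to time $T$.

The first good window has $u\ge\eta^2$. After a further $O(\eta^{-2}H^{-1}\log(1/\eta))$ rounds, every window therefore starts with $u\in[u_-/2,2u_+]$. Call these windows *late*.

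**Step 3: Parts (b) and (c).** In a late window, $s\asymp H^{-1/2}$ and $\delta=O(H^{-1/2})$. Lemma 3 and contraction give
$$\big(\mathbb E_r|b_t^k-b_k^*(w_r)|^2\big)^{1/2}\le2\rho(1-\mu s)^t+O(H^{-1/4}). \tag{10}$$
The right side is $O(H^{-1/4})$ at $t=H$, and also on average over $t<H$.

Let $Z_r=\operatorname{avg}_k|b_r^k-b_k^*(w_r)|^2$. By (10) and (5), $[Z]=O(H^{-1/2})$. This bounds the second term in (b).

By the implicit function theorem, $b_k^*$ is $(L/\mu)$-Lipschitz on the unit ball around any point of $\mathcal W$. Lemma 2(ii) therefore gives
$$|b_{r+1}-b^{\rm ens}(w_{r+1})|\le\sqrt{Z_r}+O(\eta H).$$
This bounds the third term, since shifting the index costs only $O(1/N)$.

On the same balls, $\nabla P(w)=\operatorname{avg}_k\nabla_w\ell_k(b_k^*(w),w)$, which is $O(1)$-Lipschitz. Put $G_r=(w_r-w_{r+1})/(\eta H)$. By (10),
$$\mathbb E_rG_r=\operatorname{avg}_k\frac1H\sum_{t<H}\mathbb E_r\nabla_w\ell_k(b_t^k,w_t^k)=\nabla P(w_r)+O(H^{-1/4}).$$
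Lemma 1 with $\Psi=P$ bounds the first term, which proves (b).

For (c), replace every backbone by $w_r$, and replace the effective head of the combination by $\sum_k\lambda_kb_r^k$. By Lemma 2, this changes each loss by $O(\eta H)$. Convexity in $b$ then gives the claim.

**Step 4: Part (a).** In a late window, $|\sqrt{V_r}-\zeta(w_r)|\le\sqrt{Z_r}$, so
$$[V]=[\zeta(w_r)^2]+O(H^{-1/4}).$$
The map $(b,w)\mapsto\mathbb E_{\mathcal D_k}|g|^2$ has bounded gradient, so (10) and (5) give $[Y]=[\sigma(w_r)^2]+O(H^{-1/4})$. Thus (8) becomes
$$u'-u=2\eta^2HN\Big(\big[\zeta(w_r)^2-u\,\sigma(w_r)^2\big]+O(H^{-1/4})\Big). \tag{11}$$

By (b) and Markov's inequality, $w_r\in\mathcal S$ in all but an $O(H^{-1/4})$ fraction of the rounds. In particular, $\mathcal S$ is nonempty if a late window exists. If $u\le\kappa_-^2$, then $\zeta^2-u\sigma^2\ge\sigma_0^2(\kappa_-^2-u)$ on $\mathcal S$.

It follows from (11) that, for a large constant $K$, the gap $(\kappa_-^2-u)_+$ shrinks by the factor $1-\sigma_0^2\eta^2HN$ in every window that starts with a gap above $KH^{-1/4}$. In any other window it grows by at most $O(\sqrt\eta H^2)$. The same argument applies to $(u-\kappa_+^2)_+$.

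After a further $O(\eta^{-2}H^{-1}\log H)$ rounds, both gaps are $O(H^{-1/4})$, and they remain so. Finally, $\kappa_-\ge\zeta_0/L$, and $\sqrt H\,\eta\gamma_r^2=\sqrt u\,(1+O(\delta))$ throughout a window. Taking square roots proves (a).

Since $H\le1/\eta$, the waiting times in Steps 1, 2 and 4 total $O(\eta^{-2}H^{-1}\log(1/\eta))$ rounds. ∎

### A.6 Proof of Proposition 2

Put $\alpha=\mathbb Em\in[\varepsilon,2\varepsilon]$ and $\alpha_2=\mathbb Em^2\ge\varepsilon$. Note that $\operatorname{Var}m=\varepsilon(1-\varepsilon)^3$.

(i) In the mixture, $x_1$, $x_2$ and $y$ are centred, and
$$\mathbb Ex_1^2=\alpha_2,\quad\mathbb Ex_2^2=\tfrac54,\quad\mathbb Ex_1x_2=\tfrac\alpha2,\quad\mathbb Ex_1y=\alpha,\quad\mathbb Ex_2y=\tfrac12 .$$
The unique affine least squares predictor is $B(x_1+wx_2)$, where
$$B=\frac{4\alpha}{5\alpha_2-\alpha^2}\in(0,2],\qquad w=\frac{\operatorname{Var}m}{2\alpha}\in[0.24,\,0.5].$$
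Both penalties vanish there, so every global minimizer computes this function. On the test domain, $yf/B\le m-w/2$. This is negative when $m=\varepsilon$, which has probability $1-\varepsilon$.

(ii) Take $\rho=6$ and $\mathcal W=[-10,10]$. A1 holds by compactness.

Within either domain, $x_1+wx_2$ has variance $q+w^2/4$, where $q=\alpha_2-\alpha^2/4\ge0.99\varepsilon$. This gives strong convexity on the compact set $\Omega$. For $|b|\ge3$,
$$\langle b,g\rangle=(f-y)f+3|b|(|b|-2)^2\ge-\tfrac14+9 ,$$
so A2 holds.

The least squares head in domain $e$ has slope and intercept
$$B(w)=\frac{3\alpha}{4q+w^2},\qquad e\Big(\frac12-B(w)\Big(\frac\alpha2+w\Big)\Big).$$
We have $B(w)\le1.52$ and
$$\Big|B(w)\Big(\frac\alpha2+w\Big)\Big|\le\frac{3\alpha^2}{8q}+\frac{3\alpha}{4\sqrt q}<\frac14 .$$
This head has norm below $2$, so the penalty vanishes and it equals $b_e^*(w)$. Hence $\zeta\ge\frac14$, which is A4, and $b^{\rm ens}(w)=(B(w),0)$.

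The intercept coordinate of $g$ has variance $\operatorname{Var}(f-y)\ge\frac34-\frac34\alpha B(0)\ge\frac12$, which gives A3.

If $|b|\le6$ and $|w|\ge9$, then
$$\operatorname{sign}(w)\,\partial_w\ell\ge3(|w|-2)^2-13\cdot9>0 .$$
Steps in $w$ have length at most one, so neither SGD nor averaging leaves $\mathcal W$ while $|b|\le6$. The proof of Theorem 1 shows that $|b|\le6$ at every step of every round before $\min(T,e^{1/\eta})$. Therefore $T\ge e^{1/\eta}$ on its event.

Finally,
$$P'(w)=\tfrac14B(w)^2w+\operatorname{sign}(w)\,\omega'(|w|),$$
so $|P'(w)|\ge c|w|$ on $\mathcal W$. Theorem 1(b) now gives
$$\big[\,w_r^2+|b_r-(B(0),0)|^2\,\big]=O(H^{-1/2}).$$
At $w=0$ and $b=(B(0),0)$, every test example has margin $yf\ge B(0)\varepsilon>0$. The margin stays positive on a fixed neighbourhood of this point, uniformly over $|x_2|\le\frac32$. By Markov's inequality, only an $O(H^{-1/2})$ fraction of the rounds lie outside that neighbourhood. ∎
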